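# Monitoring without delay in well-posed stochastic pseudo-extensive forms: Sharp bounds and the continuum hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the space of all continuous-time action paths, a stochastic pseudo-extensive form is ill-posed if agents observe past play, and well-posed if they observe none of it. We determine how closely the first case can be approached while keeping well-posedness and all strategies. At every instant agents receive a report of the entire past, and we count the instants at which it is wrong. Action spaces are separable metric spaces with at least two points.

A set of paths can be monitored without error iff any two of its members have a first time of disagreement. On the set of all paths, correct reports cannot be guaranteed beyond a well-ordered set of times. Along Borel paths, fewer than $\mathfrak c=2^{\aleph_0}$ errors suffice, and $\mathfrak c$ cannot be replaced by a smaller cardinal. Thus countably many errors suffice iff the continuum hypothesis holds.

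We also ask for a well-posed form whose outcomes follow maximal solutions of the closed-loop equation, for every feedback rule that ignores null sets. If $\mathfrak c$ is regular, such a form exists iff every set of fewer than $\mathfrak c$ reals is Lebesgue null. Its existence is independent of ZFC.

## Introduction

A dynamic game can be analysed only if its strategy profiles generate outcomes. Extending the work of Alós-Ferrer and Ritzberger [2, 3], Rapsch [15] characterises the stochastic extensive forms in which they do so uniquely. He calls these forms well-posed, and proves that action path extensive forms are well-posed whenever time is well-ordered [15, Theorem 3.22].

In continuous time with arbitrary action paths, only a pseudo-extensive form is available, and well-posedness depends on what the agents observe. Two cases are settled in [15, Subsection 3.8]. With perfect recall, the counterexamples of Simon and Stinchcombe [18] apply. With no information about past actions, the form is well-posed. This is the sense in which a "nature" agent producing Brownian motion has to forget.

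The usual remedies change the game. One can restrict strategies (Stinchcombe [19], Bergin and MacLeod [5], Kamada and Rao [10]), restrict outcomes by making agents commit to periods of inertia (Alós-Ferrer and Kern [1]), or delay observations. In his thesis [16], Rapsch finds that action path extensive forms require essentially well-ordered time, and passes to a weaker model obtained as a limit of such forms.

The present paper keeps all paths and all strategies, and asks how much has to be forgotten. A *monitor* gives the agents, at each time $t$, a report of the whole path on $[0,t)$. They may react to it in any way. We require the resulting form to be well-posed and study the set of times at which the report is wrong. The answers are as follows.

| Paths to be monitored | Attainable | Unavoidable along some path |
|---|---|---|
| any set with first differences | no error | nothing |
| any other set | depends on the set | an error set that is not well-ordered |
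| Borel paths | fewer than $\mathfrak c$ errors | at least $\kappa$ errors, for each $\kappa<\mathfrak c$ |
| all paths | correct reports on a given well-ordered set | errors at all times outside a well-ordered set |

By the last line, the restriction to well-orders in [15, Theorem 3.22] cannot be relaxed in the worst case. By the third, it can be relaxed very far along Borel paths. How far is a question of set theory: countable error sets are attainable iff the continuum hypothesis (CH) holds, and ZFC does not decide whether null error sets are. Non-constructive means are necessary here. A well-posed monitor that is itself Borel is wrong at almost every time along some countably supported path.

Correct reports would be of little use if sensible strategies produced pathological outcomes. We therefore also ask that outcomes follow solutions of the closed-loop equation, for all feedback rules that ignore null sets. This forces every set of fewer than $\mathfrak c$ reals to be null. If $\mathfrak c$ is regular, that condition is also sufficient.

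To the author's knowledge these results are new, but several ideas are borrowed. Unique solvability as a property of an information structure goes back to Witsenhausen [20]. Forecasting a path by a selected extension of its past is due to Hardin and Taylor [8], and Theorem 2.2 diagonalises against their predictor. In their setting the path is given, whereas here it reacts to the forecasts. The monitors of Sections 3 and 4 use a transfinite version of Gold's identification by enumeration [7]. The counting arguments in Theorem 3.1 are those of Sierpiński [17] and Freiling [6].

The forms constructed here do not have perfect recall: an agent whose report is correct need not be able to certify this. We treat well-posedness only, and claim nothing about measurability of outcomes in the scenario or about equilibria. All proofs are given in the appendix.

## Notation

We work in ZFC. Independence statements presuppose its consistency.

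- $\mathbb T=\mathbb R_+$. "Null", "almost everywhere" (a.e.) and "measurable" refer to Lebesgue measure when applied to time.
- $\operatorname{non}(\mathcal N)$ is the least cardinality of a non-null set. $\operatorname{cov}(\mathcal N)$ is the least number of null sets covering an interval.
- $I$ is a non-empty finite set of agents. Each $\mathbb A^i$ is a separable metric space with at least two points, and $\mathbb A=\prod_{i\in I}\mathbb A^i$.
- A *path* is a map $f\colon\mathbb T\to\mathbb A$. Its components are $f^i$, and $f_{<t}=f|_{[0,t)}$.
- $\mathbf 0,\mathbf 1$ are two fixed distinct points of $\mathbb A$. The path $\mathbf 1_E$ equals $\mathbf 1$ on $E$ and $\mathbf 0$ elsewhere.
- $\inf\emptyset=\infty$.

## 1. Monitored forms

We first specialise the framework of [15] to the full path space, where well-posedness amounts to the unique solvability of a family of equations. The later sections use only this description.

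### 1.1 Preliminaries: Action path forms on the full path space

Fix an exogenous scenario space $(\Omega,\mathscr E)$ and, for each agent $i$, a filtration $(\mathscr F^i_t)_{t\in\mathbb T}$ on it. The set of outcomes is $W=\Omega\times\mathbb A^{\mathbb T}$, and the moves are the sets
$$x_t(\omega,f)=\{(\omega,g)\mid g_{<t}=f_{<t}\}.$$
At every move of time $t$, agent $i$ has the exogenous information $\mathscr F^i_t$. Endogenous information is given by a *history structure*, that is, by partitions $\mathcal H^i_t$ of $\mathbb A^{[0,t)}$. Write $[f]^i_t$ for the cell containing $f_{<t}$.

A history $h$ is a non-empty, non-maximal, upward closed chain of nodes. By [15, Definition 3.7], the form is *well-posed* iff the following hold for every $h$:

- each outcome in $\bigcap h$ is compatible with some strategy profile;
- each strategy profile has exactly one compatible outcome in $\bigcap h$;
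- the choices made along that outcome single it out.

The last condition is read within $\bigcap h$, since choices also extend over other scenarios and other pasts. This is the reading under which the form without endogenous information in [15, Subsection 3.8] is well-posed.

**Proposition 1.1.** *Let $\mathcal H$ be any family of partitions as above.*

1. *These data induce an action path stochastic pseudo-extensive form. The strategies of agent $i$ are the families of maps $s^i_t\colon\Omega\times\mathcal H^i_t\to\mathbb A^i$ that are $\mathscr F^i_t$-measurable in $\omega$.*
2. *The form is well-posed iff, for every profile $s$ not depending on $\omega$, exactly one path $f$ satisfies $f^i(t)=s^i_t([f]^i_t)$ for all $i$ and $t$. In that case, the outcome of an arbitrary profile after a move $x_{t_0}(\omega,g)$ is given by the unique extension of $g_{<t_0}$ that satisfies these equations, in scenario $\omega$, for $t\ge t_0$.*

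### 1.2 Monitors

**Definition 1.2.** A *monitor* is a family $m$ of maps $m_t\colon\mathbb A^{[0,t)}\to\mathbb A^{[0,t)}$, $t\in\mathbb T$. For a path $f$, the *report* at time $t$ is $m_t(f)=m_t(f_{<t})$, and the *error set* is
$$\operatorname{Err}_m(f)=\{t\in\mathbb T\mid m_t(f)\neq f_{<t}\}.$$
The monitor is *well-posed* iff the form is well-posed when every $\mathcal H^i_t$ consists of the non-empty fibres of $m_t$.

A *feedback rule* is a family $\varphi$ of maps $\varphi_t\colon\Omega\times\mathbb A^{[0,t)}\to\mathbb A$ whose $i$-th components are $\mathscr F^i_t$-measurable in $\omega$. It is *deterministic* iff it does not depend on $\omega$. Feedback rules are the strategy profiles of the form in which the past is observed. Applied to reports, they give all strategy profiles of the monitored form. By Proposition 1.1, $m$ is well-posed iff
$$f(t)=\varphi_t(m_t(f)),\qquad t\in\mathbb T, \tag{1}$$
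has exactly one solution for every deterministic $\varphi$. We call this solution the *outcome* of $\varphi$. In particular, a well-posed monitor gives a well-posed form for any exogenous noise and any filtrations.

**Remark 1.3.** For lower bounds on error sets, nothing is lost by considering monitors. Take any well-posed history structure, and let agent $i$ attach a guess about the past to each of its cells. Hold the other agents' actions constant. The $i$-th components of the guesses then form a monitor for the action space $\mathbb A^i$. It is well-posed, because each deterministic rule for it defines a strategy of $i$. Whenever it errs, so does the guess.

The following elementary lemma is used throughout.

**Lemma 1.4.** *Let $m$ be a monitor.*

1. *Suppose that $m$ is well-posed, $u\le\infty$, and $f,g$ are paths with $f_{<u}\ne g_{<u}$. Then there is $t<u$ with $f(t)\neq g(t)$ and $m_t(f)=m_t(g)$.*
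2. *Suppose that there is an ordinal-valued function $\rho$ on $\mathbb T$ such that each $m_t(f)$ depends only on the values of $f$ on $\{u<t\mid\rho(u)<\rho(t)\}$. Then $m$ is well-posed.*

### 1.3 A simple example

**Example 1.5.** At rational times, report the constant $\mathbf 0$. At an irrational time $t$, report the right-continuous function on $[0,t)$ that agrees with $f$ at all rational times, if there is one, and $\mathbf 0$ otherwise. Lemma 1.4 applies with $\rho=0$ on the rationals and $\rho=1$ elsewhere, so this monitor is well-posed. Along right-continuous paths it errs at rational times only.

If $\mathbb A=\mathbb R$ and a single agent plays an adapted Brownian motion, that agent is therefore told its own past correctly at all but countably many times. The construction works because countably many fixed observations determine the path. This is not so for Borel paths.

## 2. Error-free monitoring and the worst case

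We begin with the two ends of the scale.

### 2.1 Error-free monitoring

A set $V$ of paths *has first differences* iff $\{t\mid f(t)\neq g(t)\}$ has a minimum for all distinct $f,g\in V$. This is Assumption AP.SEF3 of [15], which distinguishes extensive form data from pseudo-extensive form data. It does not make the form with path space $V$ well-posed. It is, however, exactly what is needed to observe $V$ inside a well-posed form.

**Theorem 2.1.** *For $V\subseteq\mathbb A^{\mathbb T}$, the following are equivalent.*

1. *$V$ has first differences.*
2. *There is a well-posed monitor $m$ with $\operatorname{Err}_m(f)=\emptyset$ for all $f\in V$.*
3. *There is a well-posed monitor $m$ such that $\operatorname{Err}_m(f)$ is well-ordered for all $f\in V$.*

Let $m$ be as in Part 2. If a feedback rule has an outcome in $V$ when the past is observed, then that path solves (1), and so it is the monitored outcome. All other rules receive a unique outcome too. This applies to the set of locally right-constant paths, for which the monitor in the proof is explicit.

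### 2.2 The worst case

For any well-ordered $D\subseteq\mathbb T$, one may report the true past at the times in $D$ and a constant at all other times. This monitor is well-posed by Lemma 1.4: let $\rho$ be zero off $D$, and positive and strictly increasing on $D$. No more than a well-ordered set of correct reports can be guaranteed.

**Theorem 2.2.** *Let $m$ be a well-posed monitor and $C\subseteq\mathbb T$. There is $E\subseteq C$ such that $C\setminus\operatorname{Err}_m(\mathbf 1_E)$ is well-ordered, and hence countable.*

Taking $C=\mathbb T$ gives the last line of the table in the introduction. Taking the Cantor set gives a measurable path with $\mathfrak c$ errors. Thus "Borel" cannot be replaced by "measurable" in the next theorem.

## 3. Borel paths

Borel paths lie between these extremes. The lower bounds already appear along very simple ones, namely the pulse trains
$$p_r=\mathbf 1_{E_r},\qquad E_r=\{r2^{-n}\mid n\in\mathbb N\},\qquad r\in[1,2).$$

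### 3.1 The number of errors

**Theorem 3.1.**

1. *For every set $V$ with first differences, there is a well-posed monitor that makes no error along the paths in $V$ and fewer than $\mathfrak c$ errors along each Borel path.*
2. *For every well-posed monitor $m$ and every cardinal $\kappa<\mathfrak c$, there is $r$ with $|\operatorname{Err}_m(p_r)|\ge\kappa$.*
3. *If $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, then for every well-posed monitor $m$ there is $r$ such that $\operatorname{Err}_m(p_r)$ is not null.*

**Corollary 3.2.** *A well-posed monitor with countable error set along every Borel path exists iff CH holds. The existence of a well-posed monitor with null error set along every Borel path is independent of ZFC.*

Under CH, then, there is a well-posed form with unrestricted strategies in which the exact past is reported at every instant along right-constant paths, and at all but countably many instants along any Borel path.

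### 3.2 Borel monitors

The proof of Theorem 3.1 uses a well-order of the continuum. The next result shows that no Borel rule comes close. For $U=(U_n)_{n\in\mathbb N}\in\mathbb T^{\mathbb N}$, let $e(U)=\mathbf 1_{\{U_n\mid n\in\mathbb N\}}$. Call $m$ *Borel on pulse trains* iff
$$(t,u,U)\mapsto m_t(e(U))(u),\qquad u<t,$$
is a Borel map.

**Theorem 3.3.** *Let $m$ be well-posed and Borel on pulse trains, and let the $U_n$ be independent standard exponential variables. Then, almost surely, almost every time belongs to $\operatorname{Err}_m(e(U))$.*

For a nature agent with a Borel monitor, Brownian motion is thus a mild case, by Example 1.5. A random dense sequence of pulses forces wrong reports at almost all times.

## 4. Outcomes and closed-loop equations

Theorem 3.1 concerns given Borel paths. It does not say which rules generate them, and a few wrong reports could send play far from the intended trajectory. We now ask whether this can be prevented.

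### 4.1 Faithful monitors

A feedback rule $\varphi$ is *robust* iff $\varphi_t(\omega,g)=\varphi_t(\omega,g')$ whenever $g=g'$ a.e. on $[0,t)$. For example, a rule is robust if it reads a measurable past only through a state obtained by integrating actions and adding noise, and prescribes a fixed action after non-measurable pasts.

Fix $\omega$, a time $t_0$, and a measurable $f_0\colon[0,t_0)\to\mathbb A$. A *solution from $f_0$* is a measurable extension $g\colon[0,\tau)\to\mathbb A$ of $f_0$, with $t_0\le\tau\le\infty$, such that
$$g(t)=\varphi_t(\omega,g_{<t})\qquad\text{for a.e. }t\in[t_0,\tau). \tag{2}$$
It is *maximal* iff no solution on a longer interval extends it. Equation (2) refers to the true past and involves no monitor.

**Definition 4.1.** Let $m$ be a well-posed monitor.

1. $m$ is *faithful* iff, for every robust $\varphi$, every $\omega$ and every measurable $f_0$, the outcome path $f$ after $f_0$ has an initial part $f_{<\tau}$ that is a maximal solution from $f_0$.
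2. A deterministic robust rule is *uniquely solvable* iff, from time zero, it has a solution $g$ on all of $\mathbb T$, and every solution agrees a.e. with $g$ on its domain. The monitor $m$ is *weakly faithful* iff the outcome of each such rule equals its solution a.e.

A faithful monitor yields a global solution whenever every solution on a bounded interval can be extended. It is therefore weakly faithful: a solution that agrees a.e. with $g$ can be continued by $g$, by robustness.

### 4.2 Existence

**Theorem 4.2.**

1. *If there is a weakly faithful well-posed monitor, then $\operatorname{non}(\mathcal N)=\mathfrak c$.*
2. *If $\operatorname{non}(\mathcal N)=\mathfrak c$ and $\mathfrak c$ is regular, then there is a faithful well-posed monitor. It can be chosen to make fewer than $\mathfrak c$ errors along each Borel path.*

**Corollary 4.3.** *If $\mathfrak c$ is regular, a faithful well-posed monitor exists iff $\operatorname{non}(\mathcal N)=\mathfrak c$. The existence of such a monitor is independent of ZFC. Both statements also hold for weakly faithful monitors.*

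As in [15], no measurability in time is imposed on strategies. Part 2 of the theorem holds in this generality, and the proof of Part 1 makes use of it.

## Conclusion

Well-posedness in continuous time is compatible with much more endogenous information than the two cases in [15] suggest. Every set of paths satisfying the extensive form assumption AP.SEF3 can be observed without error, and the same monitor can observe all Borel paths with fewer than $\mathfrak c$ errors. Neither statement can be improved in its own terms, and along arbitrary paths well-ordered sets of times remain the limit. Whether the exceptional times can be made countable or null, and whether outcomes can be made to solve the closed-loop equation, is not decided by ZFC.

Two questions remain open. We do not know whether regularity of $\mathfrak c$ can be dropped from Theorem 4.2. For null error sets along Borel paths we have proved independence, but have not found an equivalent set-theoretic condition.

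## Appendix A. Proofs

### A.1 Section 1

*Proof of Proposition 1.1.* (Ad 1): We check [15, Definition 2.3]. The events $D_{t,f}$ and $D^i_{t,f}$ defined there all equal $\Omega$, and the moves along an outcome are distinct at distinct times. As $W$ is a full product, AP.SDF0–3 and AP.SEF0 follow.

For AP.SEF1, take as generator the non-empty proper Borel subsets of $\mathbb A^i$. For AP.SEF2, take the constant map with value $f^i(t)$. For AP.$\psi$-SEF3, take $t=t_0$. By [15, Theorem 2.6], the data induce a stochastic pseudo-extensive form.

By [15, Proposition 2.7 and Theorem 2.8], the information sets of $i$ correspond to pairs of a time $t$ and a cell of $\mathcal H^i_t$. The choices available there correspond to the $\mathscr F^i_t$-measurable maps $\Omega\to\mathbb A^i$.

(Ad 2): The nodes form a decision forest [14, Theorem 2.15], so each maximal chain consists of the nodes containing some outcome. Hence a history has the form $h=\{x_t(\omega,g)\mid t\in J\}$ for a non-empty initial interval $J$.

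If $J=\mathbb T$, then $\bigcap h$ is a singleton and no move remains. Otherwise $\bigcap h=x_{t_0}(\omega,g)$ with $t_0=\sup J$. An element $(\omega,f)$ of this set is compatible with $s$ iff
$$f^i(t)=s^i_t(\omega,[f]^i_t)\qquad\text{for all }i\text{ and all }t\ge t_0.$$
These choices fix every action from $t_0$ on, so they single out $(\omega,f)$ within $\bigcap h$. Also, each $f$ is compatible with the profile that plays $f$ regardless of information.

The stated condition is necessary, as the case $t_0=0$ shows. For sufficiency, apply it to the deterministic profile that plays $g$ before $t_0$ and uses $s(\omega,\cdot)$ from $t_0$ on. ∎

*Proof of Lemma 1.4.* (Ad 1): Suppose that there is no such $t$. Let $g'$ equal $g$ before $u$ and $f$ from $u$ on. Then $g'\ne f$, and at every time $m_t(g')=m_t(f)$ implies $g'(t)=f(t)$. Let $\varphi_t$ take the value $f(t)$ at the report $m_t(f)$, and the value $g'(t)$ at all other reports. Both $f$ and $g'$ solve (1), a contradiction.

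(Ad 2): Equation (1) defines $f(t)$ uniquely by recursion on $\rho(t)$. ∎

### A.2 Section 2

*Proof of Theorem 2.1.* The implication $2\Rightarrow3$ is trivial.

(Ad $3\Rightarrow1$): Suppose that $f\neq g$ belong to $V$ and that $\sigma=\inf\{f\neq g\}$ is not attained. Both error sets are well-ordered, so some interval $(\sigma,u)$ with $u>\sigma$ meets neither. Lemma 1.4 gives $t\in(\sigma,u)$ with
$$f_{<t}=m_t(f)=m_t(g)=g_{<t}.$$
This contradicts $t>\sigma$.

(Ad $1\Rightarrow2$, construction): For every $\mathbb A$-valued function $g$ on an initial interval, possibly empty, choose an extension $\hat g$ to $\mathbb T$. Choose it in $V$ whenever possible. For the right-constant paths one can do this explicitly: continue $g$ by its last value if its domain has a maximum, and by $\mathbf 0$ otherwise.

Given a path $f$, define initial intervals $J_\xi$ and forecasts $v_\xi=\widehat{f|_{J_\xi}}$ by recursion:

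- Start with $J_0=\emptyset$, and take unions at limit ordinals.
- If $\{f\neq v_\xi\}$ has a minimum $t_\xi$, put $J_{\xi+1}=[0,t_\xi]$. Otherwise stop.

Since $t_\xi\notin J_\xi$, the intervals increase strictly, and the recursion stops at some $\zeta$. For $t\in\mathbb T$, let $\xi(t)$ be the largest $\xi\le\zeta$ with $J_\xi\subseteq[0,t)$. It exists because unions are taken at limits. Put
$$m^V_t(f)=(v_{\xi(t)})_{<t}.$$

If $J_\xi\subseteq[0,t)$, then $J_{\xi+1}$ is defined and contained in $[0,t)$ iff $\{u<t\mid f(u)\neq v_\xi(u)\}$ has a minimum. By induction, the stages up to $\xi(t)$ depend only on $f_{<t}$. So $m^V$ is a monitor.

(Ad errors): If $\xi(t)<\zeta$, then $t\le t_{\xi(t)}$, and the report is correct. Consequently, for every path $f$,
$$\operatorname{Err}_{m^V}(f)\subseteq(\sigma,\infty),\qquad\text{where }\sigma=\inf\{f\neq v_\zeta\}. \tag{3}$$
If $f\in V$, then $v_\zeta\in V$. These two paths have no first difference, so they coincide, and there is no error.

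(Ad well-posedness): Fix a deterministic $\varphi$. For $g$ defined on an initial interval, let $\psi(g)$ be the path that equals $g$ on its domain and $\varphi_t(\hat g_{<t})$ at every later time $t$.

Run a second recursion. Start with the empty function $g_0$, and take unions at limits. If $\{\psi(g_\xi)\neq\hat g_\xi\}$ has a minimum $t$, let $g_{\xi+1}=\psi(g_\xi)|_{[0,t]}$. Otherwise stop, and put $f^*=\psi(g_\xi)$. The path $f^*$ extends all the $g_\xi$, and by induction their domains are its intervals $J_\xi$. Hence $f^*$ solves (1).

Now let $f$ be any solution, and assume inductively that $f|_{J_\xi}=g_\xi$. This property passes to limits.

- If the recursion for $f$ continues at $\xi$, then (1) gives $f=\psi(g_\xi)$ on $[0,t_\xi]$. So $t_\xi$ is also the first difference of $\psi(g_\xi)$ and $\hat g_\xi$, and $f|_{J_{\xi+1}}=g_{\xi+1}$.
- If it stops at $\xi$, then (1) gives $f=\psi(g_\xi)$ everywhere. So the second recursion stops as well, and $f=f^*$. ∎

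*Proof of Theorem 2.2.* Well-order $\mathbb A^{\mathbb T}$ by $\prec$. Following [8], let $\mu(g)$ be the least path extending a given past $g$. Put $\varphi_t(g)=\mathbf 1$ if $t\in C$ and $\mu(g)(t)\neq\mathbf 1$, and $\varphi_t(g)=\mathbf 0$ otherwise. The outcome is a path $f=\mathbf 1_E$ with $E\subseteq C$.

Let $t<u$ belong to $C\setminus\operatorname{Err}_m(f)$. Since $\mu(f_{<u})$ extends $f_{<t}$, we have $\mu(f_{<t})\preceq\mu(f_{<u})$. The two paths differ, because
$$\mu(f_{<u})(t)=f(t)=\varphi_t(f_{<t})\neq\mu(f_{<t})(t).$$
Thus $t\mapsto\mu(f_{<t})$ is a strictly increasing map from $C\setminus\operatorname{Err}_m(f)$ into a well-order. ∎

### A.3 Section 3

We begin with a construction that also serves in Section 4. Let $\rho\colon\mathbb T\to\mathfrak c$ be a function, called *rank*. Let $L=(g_\alpha,N_\alpha)_{\alpha<\mathfrak c}$ be a list of pairs, each consisting of a path and a set of times. For a path $f$, put
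$$D_\alpha(f)=\{u\notin N_\alpha\mid\rho(u)\ge\alpha,\ f(u)\neq g_\alpha(u)\},\qquad d_\alpha(f)=\inf D_\alpha(f).$$

Say that $\alpha$ is *refuted at $t$* iff some $u\in D_\alpha(f)$ satisfies $u<t$ and $\rho(u)<\rho(t)$. The index $\rho(t)$ is never refuted at $t$. So there is a least unrefuted index $\alpha_t(f)\le\rho(t)$. For $u<t$, define
$$m^L_t(f)(u)=\begin{cases}f(u),&\rho(u)<\rho(t),\\ g_{\alpha_t(f)}(u),&\rho(u)\ge\rho(t).\end{cases}$$
By Lemma 1.4, $m^L$ is a well-posed monitor.

Say that $\gamma$ *settles* $\beta$ for $f$ iff $\inf\big(D_\beta(f)\cap\{\rho<\gamma\}\big)=d_\beta(f)$. Every larger ordinal then settles $\beta$ too.

**Lemma A.1.** *Suppose that $\gamma$ settles all $\beta<\alpha$ for $f$, and that $\rho(t)\ge\gamma$.*

1. *An index $\beta<\alpha$ is refuted at $t$ iff $d_\beta(f)<t$.*
2. *If $d_\alpha(f)\ge t$, then $m^L_t(f)$ agrees with $f$ on $[0,t)\setminus N_{\alpha_t(f)}$.*

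*Proof.* (Ad 1): If $d_\beta(f)<t$, there is $u\in D_\beta(f)$ with $u<t$ and $\rho(u)<\gamma\le\rho(t)$. The converse is immediate.

(Ad 2): The index $\alpha$ is not refuted at $t$, so $\beta=\alpha_t(f)\le\alpha$. By Part 1 if $\beta<\alpha$, and by hypothesis otherwise, $d_\beta(f)\ge t$. Since $\beta\le\rho(t)$, every $u\in[0,t)\setminus N_\beta$ with $\rho(u)\ge\rho(t)$ satisfies $f(u)=g_\beta(u)$. Values at times of smaller rank are copied from $f$. ∎

*Proof of Theorem 3.1.* (Ad 1, Borel paths): There are $\mathfrak c$ Borel paths. List them as $(g_\alpha)_{\alpha<\mathfrak c}$, and let $L$ be this list with all $N_\alpha=\emptyset$. Write $\mathbb T=\{u_\alpha\mid\alpha<\mathfrak c\}$.

We define increasing sets $Z_\alpha\subseteq\mathbb T$ by recursion. For $\beta<\alpha$, choose a countable subset $C_{\alpha\beta}$ of
$$\{g_\alpha\neq g_\beta\}\setminus\bigcup_{\delta<\beta}Z_\delta$$
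with the same infimum as that set. Put
$$Z_\alpha=\{u_\alpha\}\cup\bigcup_{\beta<\alpha}(Z_\beta\cup C_{\alpha\beta}).$$
By induction, $|Z_\alpha|\le|\alpha|+\aleph_0<\mathfrak c$. Let $\rho(t)=\min\{\alpha\mid t\in Z_\alpha\}$, so that $Z_\alpha=\{\rho\le\alpha\}$.

For $f=g_\alpha$, the set from which $C_{\alpha\beta}$ was chosen is $D_\beta(f)$. Hence $\alpha+1$ settles every $\beta<\alpha$. Moreover $d_\alpha(f)=\infty$. Lemma A.1 gives
$$\operatorname{Err}_{m^L}(g_\alpha)\subseteq Z_\alpha. \tag{4}$$

(Ad 1, combination with $V$): Let $f$ be a path, with final forecast $v_\zeta$ in the construction of $m^V$. Let $D=\{f\neq v_\zeta\}$ and $\sigma=\inf D$. If $D=\emptyset$, put $Y(f)=\emptyset$. Otherwise $\sigma\notin D$. Let $\gamma$ be least with $\inf(D\cap\{\rho<\gamma\})=\sigma$, and put
$$Y(f)=\{t>\sigma\mid\rho(t)\ge\gamma\}.$$
We have $\gamma<\mathfrak c$ because $\mathfrak c$ has uncountable cofinality.

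The past $f_{<t}$ determines whether $t>\sigma$, since this holds iff $m^V_t(f)\ne f_{<t}$. In that case it also determines $v_\zeta$, $\sigma$ and $\gamma$. So we obtain a monitor by letting $m_t(f)=m^L_t(f)$ for $t\in Y(f)$, and $m_t(f)=m^V_t(f)$ otherwise.

This monitor makes no error along paths with $D=\emptyset$, which include those in $V$. Along any other path, its errors lie in $\{\rho<\gamma\}\cup\operatorname{Err}_{m^L}(f)$, by (3). For Borel $f$ this set has fewer than $\mathfrak c$ elements, by (4).

For well-posedness, note that changing $f$ on $Y(f)$ leaves its values on $[0,\sigma]\cup\{\rho<\gamma\}$ intact. Such a change therefore preserves the intervals $J_\xi$, the forecasts, $\sigma$ and $\gamma$. In particular it preserves $Y(f)$ and all the reports $m^V_t(f)$.

Let $\varphi$ be deterministic, with outcome $f^*$ under $m^V$. Keep $f^*$ off $Y(f^*)$, and on $Y(f^*)$ solve $f(t)=\varphi_t(m^L_t(f))$ by recursion on rank. By the preceding paragraph, this gives an outcome under $m$.

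Conversely, let $f$ be an outcome under $m$. Resetting it on $Y(f)$ to the values $\varphi_t(m^V_t(f))$ gives an outcome under $m^V$, which must be $f^*$. So $Y(f)=Y(f^*)$, and $f=f^*$ off this set. The recursion on rank determines the remaining values.

(Ad 2 and 3): Let $m$ be well-posed. For $r\in[1,2)$, let $R(r)$ be the set of all $r'\in[1,2)\setminus\{r\}$ such that
$$E_{r'}\cap\operatorname{Err}_m(p_r)\neq\emptyset,\qquad\text{or}\qquad m_t(p_r)=(p_{r'})_{<t}\ \text{ for some }t\in E_r.$$
The sets $E_{r'}$ are pairwise disjoint, and $(p_{r'})_{<t}$ determines $r'$ for every $t>0$. Hence $|R(r)|\le|\operatorname{Err}_m(p_r)|+\aleph_0$. Apart from a countable set, $R(r)$ is contained in $\bigcup_n2^n\operatorname{Err}_m(p_r)$. So it is null if the error set is.

We claim that
$$r\neq r'\quad\Longrightarrow\quad r'\in R(r)\ \text{ or }\ r\in R(r'). \tag{5}$$
Lemma 1.4 gives $t\in E_r\cup E_{r'}$ with $m_t(p_r)=m_t(p_{r'})$. By symmetry, assume $t\in E_r$. If $t\in\operatorname{Err}_m(p_{r'})$, then $r\in R(r')$. If not, then $m_t(p_r)=(p_{r'})_{<t}$, and $r'\in R(r)$. This proves (5).

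Let $\aleph_0<\kappa<\mathfrak c$, and suppose that every $p_r$ has fewer than $\kappa$ errors. Then $|R(r)|<\kappa$ for all $r$. Take $Z\subseteq[1,2)$ of size $\kappa$. There is $r'\in[1,2)$ outside $\bigcup_{r\in Z}(\{r\}\cup R(r))$. By (5), $Z\subseteq R(r')$, a contradiction.

For $\kappa\le\aleph_0$, note that two distinct pulse trains $p_r,p_{r'}$ have no first difference. By Theorem 2.1, one of them has an infinite error set. This proves Part 2.

For Part 3, suppose that all these error sets are null. Take a non-null $Z\subseteq[1,2)$ of size $\operatorname{non}(\mathcal N)$. Since $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, there is again $r'$ outside $\bigcup_{r\in Z}(\{r\}\cup R(r))$. Then the null set $R(r')$ contains $Z$, a contradiction. ∎

*Proof of Corollary 3.2.* Under CH, Theorem 3.1, Part 1, gives countable error sets. If CH fails, Part 2 with $\kappa=\aleph_1$ excludes them.

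CH is consistent with ZFC [13], and countable sets are null. In the random real model,
$$\operatorname{non}(\mathcal N)=\aleph_1<\aleph_2=\operatorname{cov}(\mathcal N)=\mathfrak c$$
by [4, Chapter 7]. There Part 3 excludes null error sets. ∎

*Proof of Theorem 3.3.* Let $\nu$ be the exponential law, and put
$$G=\{(t,U,U')\mid m_t(e(U))=e(U')_{<t}\},\qquad G_0=\{(t,U)\mid(t,U,U)\in G\}.$$
The complement of $G$ is the projection of a Borel set, obtained by adding a time $u<t$ at which the two functions differ. So $G$ and its Borel preimages are coanalytic, and hence universally measurable [12, Theorem 21.10]. This justifies the uses of Fubini's theorem below. We must show that $G_0$ is $\nu\otimes\nu^{\mathbb N}$-null.

For fixed $t$, the section of $G_0$ is invariant under permutations of the coordinates of $U$. By the Hewitt–Savage zero–one law [11], it has probability zero or one. Suppose that $G_0$ is not null. Then there is a Borel set $B$ with $\nu(B)>0$ such that the section has probability one for every $t\in B$.

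Construct $U'$ from $U$ as follows. If $U_n\notin B$, let $U'_n=U_n$. If $U_n\in B$, draw $U'_n$ independently from $\nu(\,\cdot\mid B)$. Then $(U,U')$ and $(U',U)$ have the same law. Almost surely, the following three statements hold.

(a) *The paths $e(U)$ and $e(U')$ are distinct, and they differ only at times $U_n$ or $U'_n$ with $U_n\in B$.* Indeed, some coordinate is redrawn, and $\nu$ has no atoms.

(b) *If $U_n\in B$, then $(U'_n,U)\in G_0$.* Given $U$, the variable $U'_n$ has law $\nu(\,\cdot\mid B)$, and $G_0$ has full measure under $\nu(\,\cdot\mid B)\otimes\nu^{\mathbb N}$.

(c) *If $U_n\in B$, then $(U_n,U,U')\notin G$.* For almost every $U$ with $U_n\in B$, infinitely many coordinates lie in $B$, and $\nu(B\cap[0,U_n))>0$. Condition on such a $U$. The set of times before $U_n$ at which $e(U')$ equals $\mathbf 1$ is countable. For any prescribed countable set, it almost surely contains a point outside that set. So $e(U')_{<U_n}$ almost surely differs from the fixed function $m_{U_n}(e(U))$.

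Fix a realisation for which these statements hold, also with $U$ and $U'$ exchanged. By Lemma 1.4, there is a time $t$ at which the two paths differ and receive the same report. By (a) and symmetry, we may assume that $t=U_n\in B$. The exchanged version of (b) gives
$$m_t(e(U))=m_t(e(U'))=e(U')_{<t},$$
contrary to (c). ∎

### A.4 Section 4

*Proof of Theorem 4.2.* (Ad 1): Let $m$ be well-posed and weakly faithful. Suppose that there is a non-null set $Z_*\subseteq\mathbb R$ of size less than $\mathfrak c$, and put $Z=(Z_*+\mathbb Q)\cap(0,\infty)$. Then $|Z|<\mathfrak c$. For every $\varepsilon>0$, the set $Z\cap(0,\varepsilon)$ is non-null, because its rational translates cover $Z_*$.

Say that two functions have the same *germ* iff they agree a.e. on some interval $(0,\varepsilon)$. For $r\in(0,1)$, let
$$b_r=\mathbf 1_{\bigcup_{n\in\mathbb N}[2^{-n},(1+r)2^{-n})}.$$
These paths have pairwise distinct germs, and none has the germ of the constant $\mathbf 0$. Let $\bar b_r$ be $b_r$ with $\mathbf 0$ and $\mathbf 1$ exchanged. Put $\varphi_0=\mathbf 0$ and, for $t>0$,
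$$\varphi_t(g)=\begin{cases}b_r(t),&g\text{ has the germ of }b_r\text{ and }t\notin Z,\\ \bar b_r(t),&g\text{ has the germ of }b_r\text{ and }t\in Z,\\ \mathbf 1,&g\text{ has the germ of }\mathbf 0,\\ \mathbf 0,&\text{otherwise.}\end{cases}$$
Let $\varphi^r$ be the same rule, except that it prescribes $b_r(t)$ after the germ of $b_r$ also for $t\in Z$. All these rules are robust.

We show that $\varphi^r$ is uniquely solvable. The path $b_r$ is a solution. Let $g$ be any solution on a non-empty initial interval.

- If $g$ had the germ of $b_{r'}$ with $r'\neq r$, then (2) would make some $Z\cap(0,\varepsilon)$ null.
- If $g$ had the germ of $\mathbf 0$, then (2) would give $g=\mathbf 1$ a.e.
- If $g$ had none of the listed germs, then (2) would give $g=\mathbf 0$ a.e.

Each case is contradictory. So $g$ has the germ of $b_r$, and (2) gives $g=b_r$ a.e.

Now let $f$ be the outcome of $\varphi$. The reports $m_t(f)$, $t\in Z$, display fewer than $\mathfrak c$ germs. Choose two values of $r$ whose germs are not among them. For each of the two,
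$$\varphi^r_t(m_t(f))=\varphi_t(m_t(f))=f(t)\qquad\text{for all }t.$$
Thus $f$ is also the outcome of $\varphi^r$. Weak faithfulness gives $f=b_r$ a.e. for two different values of $r$, which is impossible.

(Ad 2, construction): Keep the rank $\rho$ and the monitor $m^L$ from the proof of Theorem 3.1. By hypothesis, all the sets $\{\rho\le\alpha\}$, $\alpha<\mathfrak c$, are null.

A regular uncountable cardinal $\kappa$ can be partitioned into $\kappa$ stationary sets [9, Theorem 8.10]. Hence there is a list $L'$ in which every pair of a Borel path and a Borel null set occurs on a stationary subset of $\mathfrak c$. From now on, $g_\alpha$, $N_\alpha$, $D_\alpha$, $d_\alpha$ and $\alpha_t$ refer to $L'$. Put
$$m_t(f)=\begin{cases}m^L_t(f),&\text{if }m^L_t(f)=m^{L'}_t(f)\text{ a.e.},\\ m^{L'}_t(f),&\text{otherwise.}\end{cases}$$
This monitor is well-posed by Lemma 1.4. For all $t$ and $f$,
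$$m_t(f)=m^{L'}_t(f)=(g_{\alpha_t(f)})_{<t}\qquad\text{a.e. on }[0,t). \tag{6}$$

For a path $f$, each $\beta<\mathfrak c$ is settled by some ordinal below $\mathfrak c$, since countably many times witness an infimum. As $\mathfrak c$ is regular, there is a closed unbounded set $\Gamma_f\subseteq\mathfrak c$ such that each $\gamma\in\Gamma_f$ settles all $\beta<\gamma$.

If $f$ is Borel, choose $\alpha$ with $g_\alpha=f$, and $\gamma\in\Gamma_f$ above $\alpha$. By Lemma A.1, $m^{L'}_t(f)=f_{<t}$ a.e. whenever $\rho(t)\ge\gamma$. So
$$\operatorname{Err}_m(f)\subseteq\{\rho<\gamma\}\cup\operatorname{Err}_{m^L}(f),$$
and this set has fewer than $\mathfrak c$ elements.

(Ad 2, the outcome starts with a solution): Let $\varphi$ be robust. Let $f$ be its outcome in scenario $\omega$ after a measurable past $f_0$ on $[0,t_0)$. Put
$$\tau=\sup_{\alpha<\mathfrak c}d_\alpha(f).$$
Since $\mathbb A$ is separable, $f_0$ agrees with a Borel path outside a Borel null set. Hence $\tau\ge t_0$.

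Choose countably many indices $\beta_n$ with $\sup_n d_{\beta_n}(f)=\tau$. On $[0,d_{\beta_n}(f))$, the path $f$ agrees with $g_{\beta_n}$ outside the null set $N_{\beta_n}\cup\{\rho<\beta_n\}$. So $f_{<\tau}$ is measurable.

Take $\gamma_0\in\Gamma_f$ above all the $\beta_n$. By Lemma A.1 and (6), we have $m_t(f)=f_{<t}$ a.e. whenever $t<\tau$ and $\rho(t)\ge\gamma_0$. If also $t\ge t_0$, robustness gives $f(t)=\varphi_t(\omega,f_{<t})$. Thus $f_{<\tau}$ is a solution from $f_0$.

(Ad 2, maximality): Suppose that it extends to a solution $g$ on $[0,\tau')$ with $\tau'>\tau$. Choose a Borel path $\tilde g$ and a Borel null set $N$ containing $\tau$, such that $g=\tilde g$ on $[0,\tau')\setminus N$ and (2) holds for $g$ at every time in $[t_0,\tau')\setminus N$. By stationarity, there is $\gamma\in\Gamma_f$ with $(g_\gamma,N_\gamma)=(\tilde g,N)$.

Since $d_\gamma(f)\le\tau<\tau'$, the set $D_\gamma(f)\cap[0,\tau')$ is non-empty. Let $t$ be an element of least rank. We have $t>\tau$, because $f=\tilde g$ on $[0,\tau)\setminus N$ and $\tau\in N$. Also $\rho(t)\ge\gamma$.

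Every $\beta<\gamma$ satisfies $d_\beta(f)\le\tau<t$, and so is refuted at $t$ by Lemma A.1. The index $\gamma$ is not refuted at $t$, by minimality of $\rho(t)$. Therefore $\alpha_t(f)=\gamma$. By (6) and robustness,
$$f(t)=\varphi_t(\omega,m_t(f))=\varphi_t(\omega,g_{<t})=g(t)=g_\gamma(t).$$
This contradicts $t\in D_\gamma(f)$. Hence $f_{<\tau}$ is maximal, and $m$ is faithful. ∎

*Proof of Corollary 4.3.* The equivalences follow from Theorem 4.2, since faithful monitors are weakly faithful. Under CH, $\mathfrak c$ is regular and equals $\operatorname{non}(\mathcal N)$, so a faithful monitor exists. In the random real model, $\operatorname{non}(\mathcal N)<\mathfrak c$, so not even a weakly faithful one does. ∎
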